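# Hidden convexity in the optimal control of ferromagnetic shielding: vanishing multipliers and uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the tracking-type optimal control of the $H(\operatorname{curl})$-quasilinear variational inequality of ferromagnetic shielding, with a bound $|\operatorname{curl}A|\le d$ and $d$ bounded away from zero. We ask when the optimal current is unique for every target, and when its dual multiplier vanishes. The multiplier vanishes at all optimal controls, for all targets and cost parameters, exactly when the implicit Euler steps of the eddy current equation preserve the bound. For smooth data, we prove that this is equivalent to two explicit pointwise inequalities, one in the domain and one on its boundary. These are necessary for uniqueness for all targets, and for linear materials they are also sufficient. For a homogeneous linear material and a constant bound in a smooth domain, they say that the domain is convex. For smooth homogeneous laws, a bound that is lowest in an interior shield always leads to nonuniqueness for some target. Finally, for the law $\nu(s)=\alpha+\beta s^2$ and a constant bound in a smooth convex domain, uniqueness for all targets holds if $0\le\beta d^2\le\alpha/45$, and only if $0\le\beta d^2\le\alpha/15$.

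**Key words.** ferromagnetic shielding, curl-constraints, optimal control, uniqueness, hidden convexity, maximum principle

**MSC codes.** 35J87, 35Q61, 47J20, 49J40, 49K20

## 1. Introduction

The purpose of a magnetic shield is to keep the magnetic induction in a given region below a tolerated level. When the field is generated by a current that one is free to choose, two practical questions arise. Is there a single best current for a desired field? Can it pay to drive the field against the shield, rather than to produce an admissible field directly?

We study these questions for the model of Caselli, Hensel, and Yousept [6]. Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with connected boundary. Given a reluctivity $\nu$ and a bound $d$, set
$$
F(b):=\nu(\cdot,|b|)\,b,\qquad K:=\{v\in H_0(\operatorname{curl}) : |\operatorname{curl}v|\le d\text{ a.e. in }\Omega\}.
$$
A divergence-free current $J$ generates the divergence-free potential $A=G(J)\in K$ that solves
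$$
\int_\Omega F(\operatorname{curl}A)\cdot\operatorname{curl}(v-A)\,dx\ge\int_\Omega J\cdot(v-A)\,dx\qquad\forall v\in K. \tag{VI}
$$
The reaction of the constraint is the dual multiplier $m$, the unique divergence-free field in $H_0(\operatorname{curl})$ with
$$
\operatorname{curl}\big(F(\operatorname{curl}A)+\operatorname{curl}m\big)=J.
$$
For a target $B_d\in L^2(\Omega)^3$ and a cost parameter $\lambda>0$, the control problem is
$$
\min_{\operatorname{div}J=0}\ \frac12\int_\Omega|\operatorname{curl}G(J)-B_d|^2\,dx+\frac\lambda2\int_\Omega|J|^2\,dx. \tag{P}
$$
Existence of solutions and necessary optimality conditions for (P) are proved in [6]. We refer to [16] for the problem without the bound and to [13] for evolutionary curl-constraints. Since $G$ is nonlinear and nonsmooth, these results do not tell whether optimal controls are unique or whether $m$ is nonzero at an optimum.

Uniqueness has mostly been studied for scalar equations. Pighin [14] constructed semilinear problems with several optimal controls. Christof and Hafemeyer [7] showed that a nonaffine, weakly continuous control-to-state map always produces nonuniqueness if a desired control may be varied along with the target. This does not decide the matter for (P), where the desired control is zero. For the scalar obstacle problem, target-dependent sufficient conditions appear in [1, 12]. The work closest to ours is that of Christof and Wachsmuth [8, Theorem 5.1 and Corollary 5.3]. For a subharmonic lower obstacle, they reduce the control problem to a convex state-constrained one by removing the multiplier from the control. We use the same idea. To our knowledge, neither sufficient nor necessary conditions of this kind were known for curl-constraints.

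We first show that $m$ vanishes at all optimal controls, for all $B_d$ and $\lambda$, exactly when magnetic diffusion preserves the bound (Theorem 2.1). This connects (P) with the invariance theory of Brezis and Stampacchia [4, 5].

Our main result characterizes this property for smooth data and general quasilinear, inhomogeneous materials (Theorem 3.5). For constant $\nu$, the criterion reads
$$
-\Delta d\ge0\ \text{ in }\Omega,\qquad \partial_nd+\kappa d\ge0\ \text{ on }\partial\Omega,
$$
where $\kappa$ is the smallest principal curvature. Sufficiency rests on a Bochner formula, as in the gradient estimates for Neumann semigroups [15]. For necessity, we construct divergence-free fields that attain the bound on an open set and have a prescribed first derivative at one point. Three kinds of nonsmooth data are treated in section 3.1.

The last part concerns uniqueness. For every material, uniqueness for all targets forces the above property (Theorem 4.1). For linear materials the converse holds, and we obtain a necessary and sufficient optimality system (Corollary 4.2). For nonlinear homogeneous materials with a constant bound, the B–H curve must satisfy a further condition, but uniqueness for all targets can still occur (Theorem 4.3).

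Two points are not settled here. We prove that convexity is necessary for smooth domains, and for constant $\nu$ we also exclude reentrant edges, but we do not treat every nonconvex Lipschitz domain. We also do not find the exact constant between $1/45$ and $1/15$ in Theorem 4.3.

### 1.1. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ product and norm, and $n$ for the outward normal. Let $\mathcal H$ be the space of divergence-free fields in $L^2(\Omega)^3$, and put
$$
X:=H_0(\operatorname{curl})\cap\mathcal H,\qquad K_0:=K\cap\mathcal H.
$$
On $X$, the norm $\|\operatorname{curl}\cdot\|$ is equivalent to the graph norm. Every $v\in H_0(\operatorname{curl})$ is the sum of an element of $X$, its solenoidal part, and an element of $\nabla H_0^1(\Omega)$. The following assumption is in force throughout.

**Assumption 1.1.** We have $d\in L^2(\Omega)$ and $\operatorname{ess\,inf}d>0$. The function $\nu$ is a Carathéodory function, and there are constants $0<\underline\nu\le\overline\nu$ such that, for a.e. $x$ and all $s,t\ge0$,
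$$
\underline\nu(s-t)^2\le\big(\nu(x,s)s-\nu(x,t)t\big)(s-t)\le\overline\nu(s-t)^2 .
$$

Then $F$ is Lipschitz and strongly monotone with constant $\underline\nu$ [16, Lemma 2.2]. We use the following facts from [6, Theorem 3.1, Lemma 5.1 and its proof]. The map $G:\mathcal H\to K_0$ is well defined and sends weakly convergent sequences to sequences converging in $X$. Problem (P) has a solution, and admitting all $J\in L^2(\Omega)^3$ does not change its solutions.

Define the unconstrained magnetostatic operator by
$$
\operatorname{dom}\mathcal M:=\{A\in X: F(\operatorname{curl}A)\in H(\operatorname{curl})\},\qquad \mathcal MA:=\operatorname{curl}F(\operatorname{curl}A)\in\mathcal H .
$$
Thus $m=0$ means that $G(J)\in\operatorname{dom}\mathcal M$ and $\mathcal MG(J)=J$. By the distributional definition of the curl,
$$
A_k\to A\text{ in }X,\quad \limsup_k\|\mathcal MA_k\|\le c\quad\Longrightarrow\quad A\in\operatorname{dom}\mathcal M,\quad\|\mathcal MA\|\le c. \tag{1.1}
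$$
For $A\in K_0\cap\operatorname{dom}\mathcal M$, it follows from (VI) that
$$
G(J)=A\iff J-\mathcal MA\in\mathcal N(A):=\{N\in\mathcal H:(N,v-A)\le0\ \ \forall v\in K_0\}. \tag{1.2}
$$
Finally, the Browder–Minty theorem shows that $R_\tau:=(I+\tau\mathcal M)^{-1}:\mathcal H\to\operatorname{dom}\mathcal M$ is well defined for $\tau>0$. It is one implicit Euler step for the eddy current equation $\partial_tA+\mathcal MA=0$.

## 2. Vanishing of the dual multiplier

The equivalence of (b), (c), and (d) below is an instance of the theory in [4, Chapter IV] and [5]. We include the short proof.

**Theorem 2.1.** *The following statements are equivalent.*

- (a) *For all $\lambda>0$ and all $B_d$, every optimal control of (P) has $m=0$.*
- (b) *For every $J\in\mathcal H$, we have $G(J)\in\operatorname{dom}\mathcal M$ and $\|\mathcal MG(J)\|\le\|J\|$.*
- (c) *$R_\tau K_0\subset K_0$ for all $\tau>0$.*
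- (d) *$R_\tau K_0\subset K_0$ for all sufficiently small $\tau>0$.*

*If they hold, then $m=0$ also at every locally optimal control, and*
$$
(\mathcal MA,N)\ge0\qquad\forall A\in K_0\cap\operatorname{dom}\mathcal M,\ \forall N\in\mathcal N(A). \tag{2.1}
$$

*Proof.* *Step 1: (b) implies (2.1) and (a).* By (1.2), $G(\mathcal MA+tN)=A$ for $t\ge0$. Hence $\|\mathcal MA\|\le\|\mathcal MA+tN\|$, and $t\downarrow0$ gives (2.1).

Let $J$ be locally optimal, and put $A=G(J)$ and $N=J-\mathcal MA$. The controls $\mathcal MA+tN$, $t\in[0,1]$, all have the state $A$. By (2.1), their norm is strictly increasing in $t$ unless $N=0$. Thus $N=0$.

*Step 2: (a) implies (b).* Given $J$, choose $B_d=\operatorname{curl}G(J)$, and let $J_\lambda$ be optimal with state $A_\lambda$. Then
$$
\|\operatorname{curl}A_\lambda-B_d\|^2+\lambda\|J_\lambda\|^2\le\lambda\|J\|^2,\qquad J_\lambda=\mathcal MA_\lambda .
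$$
Let $\lambda\downarrow0$ and use (1.1).

*Step 3: (b) implies (c).* Let $A_0\in K_0$. By strong monotonicity, there is $A\in K_0$ with
$$
(A-A_0,v-A)+\tau\big(F(\operatorname{curl}A),\operatorname{curl}(v-A)\big)\ge0\qquad\forall v\in K_0 .
$$
This says that $A=G(J)$ for $J=(A_0-A)/\tau$. By (b), $N:=J-\mathcal MA$ belongs to $\mathcal N(A)$. Testing with $v=A_0$ gives
$$
0\ge(N,J)=\|N\|^2+(\mathcal MA,N).
$$
Now (2.1) yields $N=0$, so $R_\tau A_0=A\in K_0$.

*Step 4: (d) implies (b).* Let $A=G(J)$ and $A_\tau=R_\tau A\in K_0$, so that $A-A_\tau=\tau\mathcal MA_\tau$. Testing (VI) with $A_\tau$ and using monotonicity, we find
$$
\underline\nu\|\operatorname{curl}(A-A_\tau)\|^2+\tau\|\mathcal MA_\tau\|^2\le\tau(J,\mathcal MA_\tau).
$$
Hence $\|\mathcal MA_\tau\|\le\|J\|$ and $A_\tau\to A$ in $X$. The claim follows from (1.1). Since (c) trivially implies (d), the proof is complete. ∎

We call the data $(\Omega,\nu,d)$ **diffusion stable** if (a)–(d) hold. In that case, the optimal controls of (P) are exactly the fields $\mathcal MA$ for which $A$ solves the state-constrained problem
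$$
\min_{A\in K_0\cap\operatorname{dom}\mathcal M}\ \tfrac12\|\operatorname{curl}A-B_d\|^2+\tfrac\lambda2\|\mathcal MA\|^2. \tag{SC}
$$

*Remark 2.2.* Statement (b) involves $\nu(x,s)$ only for $s\le d(x)$. Changing $\nu$ above the bound therefore does not affect diffusion stability.

## 3. Geometric characterization

**Assumption 3.1.** The domain is of class $C^\infty$, the functions $d$ and $\rho:=\nu(\cdot,d(\cdot))$ belong to $C^\infty(\overline\Omega)$, and $|\nu(x,s)-\nu(y,s)|\le C|x-y|$ for all $x,y,s$.

Let $h:=\rho d$ be the magnetic field strength at the bound, and let $f:=\log\rho$. For a unit vector $u$, define
$$
Q(x,u):=-\frac{\Delta h}{h}+\nabla^2f\,u\cdot u+(u\cdot\nabla f)(u\cdot\nabla\log h)+\frac12(u\cdot\nabla\log d)^2-\frac14|u\times\nabla f|^2 .
$$
We denote by $\mathrm{II}$ the second fundamental form of $\partial\Omega$, taken positive on a ball, and by $\kappa$ its smallest eigenvalue. We begin with a standard regularity property.

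**Lemma 3.2.** *Let Assumption 3.1 hold and $A\in\operatorname{dom}\mathcal M$. Then $B=\operatorname{curl}A$ and $H=F(B)$ belong to $H^1(\Omega)^3$ and are tangent to $\partial\Omega$.*

*Proof.* Write $H=z+\nabla p$ with $z\in H(\operatorname{curl})$, $\operatorname{div}z=0$, and $z\cdot n=0$. Then $z\in H^1(\Omega)^3$ by [2, Theorem 2.9]. Since $\operatorname{div}B=0$ and $B\cdot n=0$, the function $p$ solves the Neumann problem
$$
(a(\cdot,z+\nabla p),\nabla\psi)=0\qquad\forall\psi\in H^1(\Omega),
$$
where $a(x,\cdot)$ is the inverse of $F$ at $x$. The map $a(x,\cdot)$ is Lipschitz and strongly monotone, and $|a(x,\xi)-a(y,\xi)|\le C|x-y||\xi|$. Flattening the boundary preserves this structure.

Difference quotients give $p\in H^2_{\rm loc}(\Omega)$ and, near a flat boundary $\{x_3=0\}$, also $\partial_1\nabla p,\partial_2\nabla p\in L^2$. The equation then shows that $a_3(\cdot,z+\nabla p)\in H^1$. As $a_3$ is strongly increasing in its last argument, we can solve for $\partial_3p$ and obtain $\partial_3p\in H^1$. Hence $H$ and $B=a(\cdot,H)$ lie in $H^1$. Finally, $H$ is parallel to $B$. ∎

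**Lemma 3.3.** *Let Assumption 3.1 hold, and let $H\in H^1(\Omega)^3$ satisfy $H\cdot n=0$. Put $s=|H|$ and $u=H/s$. Let $\sigma\in H^1(\Omega)$ satisfy $0\le\sigma\le Cs$, and suppose that $s\ge h$ and $\operatorname{div}(H/\rho)=0$ a.e. in $\{\sigma>0\}$. Then $\sigma u\in H^1(\Omega)^3$ and, with $\partial_uu=(u\cdot\nabla)u$,*
$$
\begin{aligned}
(\operatorname{curl}H,\operatorname{curl}(\sigma u))={}&\int_\Omega\nabla s\cdot\nabla\sigma+\sigma(u\cdot\nabla s)(u\cdot\nabla f)\,dx\\
&+\int_\Omega s\sigma\big(|\nabla u|^2+\partial_uu\cdot\nabla f+\nabla^2f\,u\cdot u\big)\,dx+\int_{\partial\Omega}s\sigma\,\mathrm{II}(u,u)\,dS .
\end{aligned}\tag{3.1}
$$

*Proof.* On $\{\sigma>0\}$, the field $u$ agrees with the bounded $H^1$ field $H/\max\{s,\frac12\min h\}$, and $\sigma|\nabla u|\le C|\nabla H|$. Thus $\psi=\sigma u$ belongs to $H^1$ and is tangent to the boundary. For tangent $H^1$ fields, we have (see [11, Theorem 3.1.1.1] and [2, section 2])
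$$
(\operatorname{curl}H,\operatorname{curl}\psi)=(\nabla H,\nabla\psi)-(\operatorname{div}H,\operatorname{div}\psi)+\int_{\partial\Omega}\mathrm{II}(H,\psi)\,dS. \tag{3.2}
$$
Since $|u|=1$, we have $\nabla H:\nabla\psi=\nabla s\cdot\nabla\sigma+s\sigma|\nabla u|^2$. Moreover, $\operatorname{div}H=H\cdot\nabla f$ a.e. in $\{\sigma>0\}$, and $\operatorname{div}\psi=0$ a.e. elsewhere. Consequently,
$$
-(\operatorname{div}H,\operatorname{div}\psi)=-(H\cdot\nabla f,\operatorname{div}\psi)=\int_\Omega\sigma\,u\cdot\nabla(s\,u\cdot\nabla f)\,dx .
$$
Expanding the last gradient gives (3.1). ∎

The next lemma provides the test fields for necessity. It is local, and in case (i) it needs no regularity of $\Omega$.

**Lemma 3.4.** *Let $\varphi$ be smooth and positive near $x_0\in\overline\Omega$, and let $|u_0|=1$. Assume one of the following.*

- (i) *$x_0\in\Omega$, and $\Lambda$ is a matrix with $\Lambda^Tu_0=0$ and $\operatorname{tr}\Lambda=-u_0\cdot\nabla\log\varphi(x_0)$.*
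- (ii) *$x_0\in\partial\Omega$, the boundary is smooth near $x_0$, and $u_0\cdot n(x_0)=0$.*

*Then, for every sufficiently small neighborhood $U$ of $x_0$, there is $v\in C_c^\infty(U)^3$ with $v\times n=0$ on $\partial\Omega$ such that $B=\operatorname{curl}v$ satisfies*
$$
|B|\le\varphi\ \text{ in }U,\qquad B=\varphi u,\ \ |u|=1\ \text{ near }x_0,\qquad u(x_0)=u_0 .
$$
*In case (i), $\nabla u(x_0)=\Lambda$. If in addition $\varphi$ is constant and $\Lambda=0$, then $B$ is constant near $x_0$.*

*Proof.* Choose positively oriented orthonormal coordinates with $x_0=0$ and $u_0=e_3$, and with $n(0)=e_1$ in case (ii). Put $\varphi_0=\varphi(0)$.

*Step 1 (approximate potentials).* In case (ii), let $a$ be the signed distance to $\partial\Omega$ with $\nabla a=n$, and let $b_0=\varphi_0x_2$.

In case (i), the matrix $Lx:=(\nabla\varphi(0)\cdot x)e_3+\varphi_0\Lambda x$ is trace free. Choose quadratic forms $a_2,b_2$ with
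$$
\varphi_0\partial_3a_2=-(Lx)_1,\qquad \partial_3b_2=-(Lx)_2,\qquad \varphi_0\partial_1a_2+\partial_2b_2=(Lx)_3 .
$$
This is possible. Once the first two equations hold, the defect in the third is independent of $x_3$, since $\operatorname{tr}L=0$. It is removed by adding a quadratic form in $(x_1,x_2)$ to $b_2$. For $a=x_1+a_2$ and $b_0=\varphi_0x_2+b_2$, we get
$$
\nabla a\times\nabla b_0=\varphi_0e_3+Lx+O(|x|^2),\qquad|\nabla a\times\nabla b_0|=\varphi+O(|x|^2). \tag{3.3}
$$

*Step 2 (attaining the bound).* Consider the Hamilton–Jacobi problem
$$
|\nabla a\times\nabla b|=\varphi,\qquad b=b_0\ \text{ on }\{x_2=0\},\qquad\nabla b(0)=\varphi_0e_2 .
$$
At the origin, the derivative of $|\nabla a\times p|$ with respect to $p_2$ at $p=\varphi_0e_2$ equals one. The problem is thus noncharacteristic and has a smooth solution near $0$ [10, section 3.2].

The Cauchy data and the once differentiated equation determine $\nabla^2b(0)$. In case (i), (3.3) therefore gives $\nabla^2b(0)=\nabla^2b_0(0)$. Hence $u=\nabla a\times\nabla b/\varphi$ satisfies $\nabla u(0)=\Lambda$. If $\varphi$ is constant and $\Lambda=0$, we take $a=x_1$ and $b=\varphi_0x_2$.

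*Step 3 (truncation).* Choose $\zeta\in C_c^\infty(U)$ with $\zeta(0)=:2\varepsilon>0$ and $|\nabla a\times\nabla\zeta|\le\varphi$. Let $\Theta$ be the mollification, with an even kernel of radius less than $\varepsilon/4$, of
$$
(p,q)\mapsto\operatorname{sgn}(p)\min\{|p|,(q-\varepsilon)_+\}.
$$
Then $|\Theta_p|+|\Theta_q|\le1$. Also, $\Theta=0$ for $q\le\varepsilon/2$, and $\Theta(p,q)=p$ near $(0,2\varepsilon)$. The field $v=-\Theta(b,\zeta)\nabla a$ has compact support in $U$, is normal to $\partial\Omega$, and satisfies
$$
\operatorname{curl}v=\Theta_p\,\nabla a\times\nabla b+\Theta_q\,\nabla a\times\nabla\zeta .
$$
All claims follow. ∎

**Theorem 3.5.** *Under Assumption 3.1, the data are diffusion stable if and only if*
$$
Q(x,u)\ge0\quad\text{for all }x\in\Omega\text{ and }|u|=1,\qquad\partial_nh+\kappa h\ge0\quad\text{on }\partial\Omega. \tag{3.4}
$$

*Proof.* *Step 1 (sufficiency).* By Remark 2.2, we may replace $\nu(x,s)$ by $\nu(x,\min\{s,d(x)\})$. This preserves Assumptions 1.1 and 3.1, because $\nu(x,\cdot)$ is uniformly Lipschitz on $[\min d,\infty)$.

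Let $A_0\in K_0$, and put
$$
A=R_\tau A_0,\qquad B=\operatorname{curl}A,\qquad H=F(B),\qquad w=|H|/h .
$$
We have $|B|>d$ exactly where $w>1$. On that set $H=\rho B$ and $B=wd\,u$, where $u=H/|H|$. By Lemma 3.2, we may apply Lemma 3.3 with $s=wh$ and $\sigma=(w-1)_+h$.

Put $\theta=w(w-1)_+\in W^{1,1}(\Omega)$, so that $s\sigma=h^2\theta$. On $\{w>1\}$,
$$
\nabla s\cdot\nabla\sigma=h^2|\nabla w|^2+\nabla h\cdot\nabla(h\theta),\qquad\operatorname{div}u=-u\cdot\nabla\log d-\frac{u\cdot\nabla w}{w}.
$$
The range of $\nabla u$ is orthogonal to $u$. Thus $\operatorname{div}u$ is the trace of $\nabla u$ on the plane $u^\perp$, and $|\nabla u|^2\ge|\partial_uu|^2+\frac12(\operatorname{div}u)^2$. Minimizing over $\partial_uu\perp u$ gives
$$
|\nabla u|^2+\partial_uu\cdot\nabla f\ge\tfrac12(\operatorname{div}u)^2-\tfrac14|u\times\nabla f|^2. \tag{3.5}
$$
We insert these relations into (3.1), discard the square of $u\cdot\nabla w/w$, and integrate $\nabla h\cdot\nabla(h\theta)$ by parts. The result is
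$$
\begin{aligned}
(\operatorname{curl}H,\operatorname{curl}(\sigma u))\ge{}&\int_{\{w>1\}}h^2|\nabla w|^2+h(w-1)(u\cdot\nabla h)(u\cdot\nabla w)+h^2\theta\,Q(x,u)\,dx\\
&+\int_{\partial\Omega}h\theta\big(\partial_nh+h\,\mathrm{II}(u,u)\big)\,dS .
\end{aligned}
$$
By (3.4) and Young's inequality, the right-hand side is at least $-\frac14\int_\Omega(w-1)_+^2|\nabla h|^2\,dx$.

On the other hand, $\tau\operatorname{curl}H=A_0-A$ belongs to $H_0(\operatorname{curl})$. Therefore,
$$
\tau(\operatorname{curl}H,\operatorname{curl}(\sigma u))=(\operatorname{curl}A_0-B,\sigma u)\le-\int_\Omega(w-1)_+^2\,hd\,dx .
$$
If $\tau|\nabla h|^2<4hd$ on $\overline\Omega$, the two estimates force $w\le1$. This proves (d).

*Step 2 (an inequality for fields at the bound).* Assume diffusion stability. Take $v$ from Lemma 3.4 with $\varphi=d$, and let $A$ be its solenoidal part. The field $H=F(B)$ is Lipschitz, so $A\in K_0\cap\operatorname{dom}\mathcal M$. Near $x_0$ we have $H=hu$.

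Let $\eta\in C^\infty(\overline\Omega)$ be nonnegative and supported sufficiently close to $x_0$. For every $\tilde v\in K_0$,
$$
(\operatorname{curl}(\eta H),\tilde v-A)=(\eta H,\operatorname{curl}\tilde v-B)\le0 .
$$
Hence $\operatorname{curl}(\eta H)\in\mathcal N(A)$. By (2.1), and by (3.1) with $s=h$ and $\sigma=\eta h$,
$$
0\le(\operatorname{curl}H,\operatorname{curl}(\eta H))=\int_\Omega\eta h^2q\,dx+\int_{\partial\Omega}\eta h\big(\partial_nh+h\,\mathrm{II}(u,u)\big)\,dS, \tag{3.6}
$$
where
$$
q:=-\frac{\Delta h}{h}+\nabla^2f\,u\cdot u+(u\cdot\nabla f)(u\cdot\nabla\log h)+|\nabla u|^2+\partial_uu\cdot\nabla f .
$$
At interior points, the equality in (3.6) expresses the local identity
$$
H\cdot\operatorname{curl}\operatorname{curl}H=h^2q. \tag{3.7}
$$

*Step 3 (necessity).* For $x_0\in\Omega$ and $|u_0|=1$, choose $\Lambda$ by
$$
\Lambda u_0=-\tfrac12\big(\nabla f-(u_0\cdot\nabla f)u_0\big),\qquad\Lambda e=-\tfrac12(u_0\cdot\nabla\log d)\,e\quad\text{for }e\perp u_0, \tag{3.8}
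$$
with all functions evaluated at $x_0$. This matrix is admissible in Lemma 3.4(i), and it gives equality in (3.5). Hence $q(x_0)=Q(x_0,u_0)$. Concentrating $\eta$ at $x_0$ in (3.6) yields $Q(x_0,u_0)\ge0$.

For $x_0\in\partial\Omega$, use Lemma 3.4(ii) with a principal direction $u_0$ belonging to $\kappa(x_0)$. Keep the trace of $\eta$ fixed and shrink its support to the boundary. The volume integral in (3.6) tends to zero, since $q$ is bounded. As the trace was an arbitrary nonnegative smooth function supported near $x_0$, we obtain $\partial_nh+\kappa h\ge0$ at $x_0$. ∎

**Corollary 3.6.** *Let Assumption 3.1 hold. Diffusion stability is equivalent to the following conditions in the respective cases.*

- (i) *If $\nu$ is constant: $-\Delta d\ge0$ in $\Omega$ and $\partial_nd+\kappa d\ge0$ on $\partial\Omega$.*
- (ii) *If $d$ is constant: $\rho^{5/4}$ is superharmonic on every planar section of $\Omega$, and $\partial_n\rho+\kappa\rho\ge0$ on $\partial\Omega$.*
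- (iii) *If $d$ is constant and $\nu$ is independent of $x$: $\Omega$ is convex.*

*Proof.* In case (i), $Q=-\Delta d/d+\frac12(u\cdot\nabla\log d)^2$, and we may choose $u\perp\nabla d$. In case (ii),
$$
Q=-\tfrac45\rho^{-5/4}\big(\Delta\rho^{5/4}-\nabla^2(\rho^{5/4})u\cdot u\big).
$$
In case (iii), (3.4) reduces to $\kappa\ge0$, which characterizes convexity among smooth bounded domains. ∎

### 3.1. Nonsmooth data

Assumption 3.1 is not imposed in this subsection.

**Proposition 3.7.** *If $\Omega$ is convex, $d$ is constant, and $\nu$ is independent of $x$, then the data are diffusion stable.*

*Proof.* Assume $0\in\Omega$. Choose $t_k\uparrow1$ and smooth convex domains $\Omega_k$ with $t_k\Omega\subset\Omega_k\subset\Omega$. Let $J\in\mathcal H$ and $A=G(J)$. Let $A_k$ solve (VI) in $\Omega_k$ with the current $J|_{\Omega_k}$. Extend all potentials by zero, and write $B$ and $B_k$ for their curls.

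Then $A_k\in K$. The fields $v_k(x)=t_kA(x/t_k)$ are admissible in $\Omega_k$ and converge to $A$ in $H(\operatorname{curl})$. Testing the two inequalities with $A_k$ and $v_k$, respectively, gives
$$
\underline\nu\|B_k-B\|^2\le(J,A-v_k)+(F(B_k),\operatorname{curl}v_k-B)\to0 .
$$
By Corollary 3.6(iii), $|(F(B_k),\operatorname{curl}\psi)|\le\|J\|\,\|\psi\|$ for $\psi\in C_c^\infty(\Omega)^3$ and large $k$. Passing to the limit proves (b). ∎

**Proposition 3.8.** *Let $\nu$ be constant and $d$ bounded. If, near some boundary point, $\Omega$ coincides with a wedge of opening $\omega\in(\pi,2\pi)$, then the data are not diffusion stable.*

*Proof.* Use cylindrical coordinates $(r,\vartheta,x_3)$ about the edge, with $0<\vartheta<\omega$, and set $\gamma=\pi/\omega<1$. Take smooth cutoffs $\zeta(r)$ and $\chi(x_3)$ with small supports, both equal to one near zero. Define
$$
p=\zeta(r)\Big(\chi r^\gamma+\frac{\chi-\chi''}{4\gamma+4}\,r^{\gamma+2}\Big)\sin\gamma\vartheta .
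$$
The terms of order $r^\gamma$ cancel in $p_0:=p-\Delta p$. Thus $p_0$ is Lipschitz, and $p,\partial_3p,p_0\in H_0^1(\Omega)$.

Let $A$ be the solenoidal part of $pe_3$. Then
$$
\operatorname{curl}\operatorname{curl}A=\nabla\partial_3p-(\Delta p)e_3\in X .
$$
For $\tau=1/\nu$, the field $A_0=A+\tau\mathcal MA\in X$ has the bounded curl $\operatorname{curl}(p_0e_3)$, whereas $\operatorname{curl}A$ is unbounded. For small $\varepsilon>0$, we get $\varepsilon A_0\in K_0$ and $R_\tau(\varepsilon A_0)=\varepsilon A\notin K_0$. ∎

The bound of a shield is typically discontinuous. To cover this case, we use the lower semicontinuous function
$$
d_*(x):=\lim_{r\downarrow0}\ \operatorname*{ess\,inf}_{|y-x|<r}d(y).
$$
It satisfies $d_*\le d$ a.e., and every continuous function that is at most $d$ a.e. is at most $d_*$ everywhere.

**Proposition 3.9.** *Let $\nu$ be independent of $x$, let $F\in C^\infty(\mathbb R^3;\mathbb R^3)$, and let the data be diffusion stable. If $d_*$ attains its infimum in $\Omega$, then $d_*$ is constant. If $\nu$ is constant, then $d_*$ is superharmonic.*

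*Proof.* *Step 1 (a viscosity inequality).* Let a smooth function $\varphi$ touch $d_*$ from below at $x_0\in\Omega$. Let $Q_\varphi$ denote $Q$ with $d$ replaced by $\varphi$. We claim that $Q_\varphi(x_0,\cdot)\ge0$.

Suppose that $Q_\varphi(x_0,u_0)<0$. After subtracting $|x-x_0|^4$, we have $\varphi<d_*$ in a punctured neighborhood of $x_0$. Take $B$ from Lemma 3.4(i), supported in that neighborhood, with $\Lambda$ given by (3.8) for $\varphi$. Let $A\in X$ be its potential. By (3.7), there is a ball $U'$ about $x_0$ in which
$$
|B|=\varphi,\qquad u\cdot\operatorname{curl}\operatorname{curl}F(B)\le-c<0 .
$$
Put $A^\tau=(1+\tau^2)A$ and $A_0=A^\tau+\tau\mathcal MA^\tau\in X$. Then $\operatorname{curl}A_0$ is supported in $\operatorname{supp}B$, and uniformly
$$
\operatorname{curl}A_0=B+\tau\operatorname{curl}\operatorname{curl}F(B)+O(\tau^2).
$$
For small $\tau$, its modulus is at most $\varphi$ in $U'$. On the compact set $\operatorname{supp}B\setminus U'$, the function $d_*-\varphi$ has a positive lower bound. Hence $A_0\in K_0$ for small $\tau$. However, $R_\tau A_0=A^\tau$ and $|\operatorname{curl}A^\tau(x_0)|>d_*(x_0)$, which contradicts (c).

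*Step 2 (conclusion).* If $\nu$ is constant, choosing $u\perp\nabla\varphi(x_0)$ gives $\Delta\varphi(x_0)\le0$. Thus $d_*$ is superharmonic.

For the first assertion we use Hopf's barrier. Suppose that $d_*$ is nonconstant and has the minimum $c_0$. There is a ball with center $z$ and radius $R$, compactly contained in $\Omega$, such that $d_*>c_0$ in its interior and $d_*=c_0$ at some point of its boundary. Let
$$
\varphi=c_0+\varepsilon\big(e^{-kr^2}-e^{-kR^2}\big),\qquad r=|x-z|,
$$
on an annulus $R/2\le r\le R'$ contained in $\Omega$, with $R'>R$. For small $\varepsilon$, the function $d_*-\varphi$ is positive on both boundary spheres and has a nonpositive minimum inside.

So $\tilde\varphi=\varphi+\text{const}$ touches $d_*$ from below at an interior point $x_1$, with a value $s\in[c_0,c_0+\varepsilon]$. Write $F_1(s)=\nu(s)s$. For $u\perp x_1-z$,
$$
Q_{\tilde\varphi}(x_1,u)=-\varepsilon e^{-kr^2}\Big(\frac{F_1'(s)}{F_1(s)}(4k^2r^2-6k)+2k\frac{\nu'(s)}{\nu(s)}\Big)+O(\varepsilon^2).
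$$
Since $F_1'\ge\underline\nu$, this is negative if we first choose $k$ large and then $\varepsilon$ small. This contradicts Step 1. ∎

## 4. Uniqueness

For $B=\operatorname{curl}A$ with $A\in K_0\cap\operatorname{dom}\mathcal M$, put $E(B):=\|\mathcal MA\|^2$. For all other $B\in L^2(\Omega)^3$, put $E(B):=\infty$. The first step of the next proof is the classical duality argument for Chebyshev sets [3]. Such sets were applied to optimal control in [7].

**Theorem 4.1.** *Suppose that, for one $\lambda>0$, problem (P) has a unique solution for every $B_d$. Then the data are diffusion stable, and $\|\cdot\|^2+\lambda E$ is convex.*

*Proof.* Define
$$
\widehat E(B):=\inf\{\|J\|^2:\operatorname{curl}G(J)=B\},\qquad\Phi:=\tfrac12\|\cdot\|^2+\tfrac\lambda2\widehat E .
$$
By the continuity property of $G$, the infimum is attained whenever it is finite, and the sublevel sets of $\widehat E$ are compact. The domain of $\Phi$ is bounded.

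*Step 1 ($\Phi$ is convex).* By hypothesis, $\Phi-(\cdot,y)$ has a unique minimizer $B(y)$ for every $y\in L^2(\Omega)^3$. Compactness and lower semicontinuity show that $y\mapsto B(y)$ is continuous. Let $\Phi^*$ be the convex conjugate. If $B\in\partial\Phi^*(y)$, then for all $z$ and $t>0$,
$$
t(B,z)\le\Phi^*(y+tz)-\Phi^*(y)\le t\,(B(y+tz),z).
$$
Letting $t\downarrow0$, we find $B=B(y)$.

Now let $\Phi^{**}(B_0)<\infty$, and let $B_k$ minimize $\Phi^{**}+k\|\cdot-B_0\|^2$. Then $B_k\to B_0$ and $\Phi^{**}(B_k)\le\Phi^{**}(B_0)$. Moreover, $B_k\in\partial\Phi^*(y_k)$ for $y_k=2k(B_0-B_k)$. Hence $B_k=B(y_k)$, and
$$
\Phi(B_k)=(B_k,y_k)-\Phi^*(y_k)=\Phi^{**}(B_k).
$$
Lower semicontinuity gives $\Phi(B_0)\le\Phi^{**}(B_0)$. Thus $\Phi=\Phi^{**}$.

*Step 2 (diffusion stability).* Let $A=G(J)$ and $B=\operatorname{curl}A$. Since $\Phi(0)=0$, we have $\Phi(tB)\le t\Phi(B)$ for $0<t<1$. There are therefore controls $J_t$ with
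$$
G(J_t)=tA,\qquad\limsup_{t\uparrow1}\|J_t\|\le\|J\| .
$$
As $\operatorname{ess\,inf}d>0$, we have $tA\pm\varepsilon\psi\in K$ for every $\psi\in C_c^\infty(\Omega)^3$ and small $\varepsilon$. Testing (VI) with these fields shows that $\mathcal M(tA)=J_t$. Now (1.1) gives (b). Finally, (b) and (1.2) imply $\widehat E=E$. ∎

Consequently, whenever one of the conditions of section 3 shows that diffusion stability fails, then for *every* $\lambda>0$ some target has at least two optimal currents. By Proposition 3.9, this happens on every admissible domain, for every smooth homogeneous law, if $d$ equals its essential infimum on one nonempty open set and exceeds it by a fixed amount on another.

### 4.1. Linear materials

**Corollary 4.2.** *Let $\nu=\nu(x)$, and fix $\lambda>0$. The following statements are equivalent.*

- (i) *Problem (P) has a unique solution for every $B_d$.*
- (ii) *For every $B_d$, all optimal controls have $m=0$.*
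- (iii) *The data are diffusion stable. Under Assumption 3.1, this means that (3.4) holds.*

*In this case, every locally optimal control is globally optimal. A control $J$ is optimal if and only if $J\in X$ and there is $A\in K_0$ with*
$$
\operatorname{curl}(\nu\operatorname{curl}A)=J,\qquad\big(\operatorname{curl}A-B_d+\lambda\nu\operatorname{curl}J,\operatorname{curl}(v-A)\big)\ge0\quad\forall v\in K. \tag{4.1}
$$
*The optimal pairs for two targets satisfy*
$$
\|\operatorname{curl}(A_1-A_2)\|^2+\lambda\|J_1-J_2\|^2\le\|B_{d,1}-B_{d,2}\|^2. \tag{4.2}
$$

*Proof.* The operator $\mathcal M$ is linear, so (SC) is strictly convex. The state of an optimal control with $m=0$ solves (SC). Thus (ii) implies (i). The remaining implications are Theorems 4.1 and 2.1.

Assume (iii). A locally optimal control has the form $J=\mathcal MA$ by Theorem 2.1. Compare it with the controls $\mathcal M(A+t(v-A))$ for $v\in K_0\cap\operatorname{dom}\mathcal M$ and small $t>0$. This gives
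$$
(\operatorname{curl}A-B_d,\operatorname{curl}(v-A))+\lambda(J,\mathcal M(v-A))\ge0. \tag{4.3}
$$
This inequality characterizes the solution of (SC), so $J$ is globally optimal. Adding (4.3) for two targets yields (4.2).

By [6, Corollary 5.8], whose differentiability hypothesis holds for linear materials, optimal controls belong to $X$. For $J\in X$, integration by parts turns (4.3) into the inequality in (4.1), for $v\in K_0\cap\operatorname{dom}\mathcal M$. To reach an arbitrary $v\in K_0$, use $v_\tau=R_\tau v\in K_0\cap\operatorname{dom}\mathcal M$. The estimate
$$
\underline\nu\|\operatorname{curl}(v-v_\tau)\|^2+\tau^{-1}\|v-v_\tau\|^2\le(\nu\operatorname{curl}v,\operatorname{curl}(v-v_\tau))
$$
shows that $v_\tau\rightharpoonup v$ in $X$, which suffices. Adding a gradient to $v$ does not change (4.1). Conversely, (4.1) implies (4.3). ∎

### 4.2. Nonlinear materials

Let $d$ be constant and $\nu$ independent of $x$. Set $F_1(s)=\nu(|s|)s$, so that $\mu:=1/F_1'$ is the differential permeability. We use the familiar relation between concavity of a positive function $g$ and convexity of $(s,c)\mapsto c^2/g(s)$; see, e.g., [9].

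**Theorem 4.3.** *Let $d$ be constant, let $\nu$ be independent of $x$, and fix $\lambda>0$.*

- (i) *Suppose that $F$ is $C^1$ on $\{|b|<d\}$ and that (P) has a unique solution for every $B_d$. Then $\mu^2$ is concave on $(-d,d)$. If $\nu(s)=\alpha+\beta s^2$ on $[0,d]$, this means $0\le\beta d^2\le\alpha/15$.*
- (ii) *Let $\Omega$ be smooth and convex, and let $\nu(s)=\alpha+\beta s^2$ on $[0,d]$ with $0\le\beta d^2\le\alpha/45$. Then (P) has a unique solution for every $B_d$, and there are no other locally optimal controls.*

*Proof.* *Step 1 (proof of (i)).* Lemma 3.4 provides a smooth field $\overline B\in\operatorname{curl}K$ that equals $de_1$ in a ball. Let $\chi\not\equiv0$ be smooth and supported in this ball. For $|s|<d$ and $c\in\mathbb R$, define
$$
B_k^{s,c}=\frac sd\,\overline B+c\,k^{-3/2}\operatorname{curl}\big(\chi\cos(kx_3)e_2\big).
$$
These fields are linear in $(s,c)$ and belong to $\operatorname{curl}K$ for large $k$. In the ball,
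$$
B_k^{s,c}=se_1+O(k^{-1/2}),\qquad\nabla B_k^{s,c}=c\,k^{1/2}\chi\cos(kx_3)\,e_1\otimes e_3+O(k^{-1/2}).
$$
Outside the ball they do not depend on $k$. Hence
$$
k^{-1}\big(\|B_k^{s,c}\|^2+\lambda E(B_k^{s,c})\big)\to\tfrac\lambda2\|\chi\|^2\,\frac{c^2}{\mu(s)^2}.
$$
By Theorem 4.1, the limit is convex in $(s,c)$. Applying this to two points $(s_j,\mu(s_j)^2)$ shows that $\mu^2$ is concave.

For the stated law, $\mu^2=(\alpha+3\beta s^2)^{-2}$, and its second derivative has the sign of $\beta(15\beta s^2-\alpha)$. This proves (i).

*Step 2 (a formula for $E$).* Under the assumptions of (ii), the data are diffusion stable by Corollary 3.6(iii). It remains to prove that $E$ is convex. The case $\beta=0$ is clear. Otherwise, rescaling reduces us to $\alpha=\beta=1$ and $d^2\le1/45$.

By Lemma 3.2 and the chain rule, the domain of $E$ is the convex set $(\operatorname{curl}K)\cap H^1(\Omega)^3$. Apply (3.2) with $H=\psi=(1+|B|^2)B$, and use $\operatorname{div}B=0$. With the convention $(\nabla B)_{ij}=\partial_jB_i$, we obtain
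$$
E(B)=\int_\Omega L(B,\nabla B)\,dx+\int_{\partial\Omega}(1+|B|^2)^2\,\mathrm{II}(B,B)\,dS,
$$
where
$$
L(b,Z)=|Z|^2+2|b|^2|Z|^2+4|Z^Tb|^2+|b|^4|Z|^2+4|b|^2|Z^Tb|^2+4|b\times Z^Tb|^2 .
$$

*Step 3 (convexity).* We differentiate twice in a direction $(b',Z')$. Put $s=|b|$, $\xi=|b'||Z|$, and $\zeta=|Z'|$. For any vector-valued function $y$, we have $\frac12(|y|^2)''\ge-|y||y''|$.

Half the second derivatives of the first three terms of $L$ are bounded below by
$$
\zeta^2,\qquad2\xi^2-8s\xi\zeta,\qquad-8s\xi\zeta ,
$$
respectively. The last three terms are $|y_1|^2+4|y_2|^2+4|y_3|^2$, with
$$
y_1=|b|^2Z,\qquad y_2=b\otimes Z^Tb,\qquad y_3=b\times Z^Tb .
$$
Each $y_j$ satisfies $|y_j|\le s^2|Z|$ and $|y_j''|\le2|b'|^2|Z|+4s|b'|\zeta$. Altogether,
$$
\tfrac12L''\ge\zeta^2+(2-18s^2)\xi^2-(16s+36s^3)\xi\zeta .
$$
This form is nonnegative if $s^2(8+18s^2)^2\le2-18s^2$. That inequality holds for $s^2\le1/45$: its left side increases, its right side decreases, and at the endpoint it reads $1.568\le1.6$. Thus $L$ is convex for $|b|\le d$.

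Since $\Omega$ is convex, the boundary integrand is a nonnegative combination of functions $(b\cdot e)^2/g(b)$ with $g(b)=(1+|b|^2)^{-2}$. The function $g$ is concave for $|b|^2\le1/5$, so these functions are convex. Hence $E$ is convex, (SC) is strictly convex, and the optimal control is unique.

*Step 4 (local solutions).* A locally optimal control has the form $\mathcal MA$ by Theorem 2.1. Let $A^\star$ solve (SC), and put $A_t=A+t(A^\star-A)$. The curls of these fields are uniformly bounded and converge to $\operatorname{curl}A$ in $H^1$ as $t\downarrow0$. Dominated convergence gives $\mathcal MA_t\to\mathcal MA$ in $L^2$. If $A\ne A^\star$, convexity shows that every control $\mathcal MA_t$ with $0<t\le1$ has a smaller cost than $\mathcal MA$. This contradicts local optimality. ∎
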